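\documentclass[aps,pre,preprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title{Critical noise strength of active oscillatory associative memory\\ at strong nonlinearity and low loading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Oscillator models of associative memory often include a second-harmonic coupling, of strength $\epsilon$, that carries no information about the learned patterns. We ask how much noise tolerance this coupling can provide in the model of Du, Behera, and Vaikuntanathan. We take finitely many patterns and infinitely many oscillators, and define the critical noise strength $T_c$ by the existence of a stationary retrieval state whose overlap reaches a fixed threshold. Under passive noise, $T_c\le1$ for every $\epsilon$. Under active noise of persistence time $\tau$, we prove that for large $\epsilon$, and $\tau$ bounded away from zero, $T_c$ is of the order of the median of $\epsilon\tau$, $\epsilon^{1/2}\tau^2$, and $\epsilon^2\tau$. In particular, $T_c$ is unbounded at every fixed $\tau>0$. We obtain the limiting retrieval equation in each of the three regimes, and explicit prefactors in the two outer ones. In the middle regime, an oscillator chooses its well while it is being retrapped at a saddle-node. At fixed noise variance, a field of order $\tau^{-2/5}$ is enough to decide this choice.
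\end{abstract}

\maketitle

A memory is useful only as long as noise does not wash it out. In the Hopfield network \cite{hopfield} with finitely many patterns, thermal noise destroys retrieval at temperature $T=1$, in units of the Hebbian coupling \cite{ags}. Oscillator versions of the network are often given an additional second-harmonic coupling, which pushes each phase towards one of two opposite values \cite{nishikawa,allibhoy}. This coupling treats all binary configurations alike, whether they were learned or not.

Following work on a continuous-spin network \cite{behera}, Du, Behera, and Vaikuntanathan \cite{du} drove such an oscillator memory with active noise. Their simulations, at second-harmonic strengths $\epsilon\le1$, show that activity raises the critical noise strength and that the relative gain grows with $\epsilon$. They explain this with an effective Hamiltonian of first order in the persistence time $\tau$. One may then ask where the trend ends. How much noise tolerance can come from a coupling that knows nothing about the patterns? In equilibrium the answer is a bounded amount, and for $\tau<1/2$ the effective Hamiltonian gives the same answer (Sec.~\ref{sec:model}).

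Earlier results do not settle the question. For oscillators with colored noise, T\"onjes \cite{tonjes} found the exact linear instability of incoherence. The harmonics decouple there, so the first-harmonic threshold does not see $\epsilon$. Ordered states with two harmonics have been analyzed for quenched frequencies \cite{komarov} and for white noise \cite{vlasov}. For a single particle, escape under persistent noise is controlled by the largest restoring force \cite{hanggi,bray,woillez}; see Ref.~\cite{seinen} for recent work on rates. Fily \cite{fily} derived the quasistatic density in nonconvex confining potentials. Woillez, Kafri, and Lecomte \cite{woillez} showed that an escaping particle can pass over a less steep well without stopping, an idea that underlies our mechanism. These analyses keep the potential fixed. The critical point of the memory, however, lies where the two wells become equally steep as the limit is taken.

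Here we determine the critical noise strength at low loading and large $\epsilon$, without expanding in $\tau$. It is unbounded and has three scaling regimes. In the middle one, it is governed by a saddle-node whose control parameter is a Brownian motion. The corresponding equation with a drift and weak noise was studied by Bergeot, Berglund, and Zogheib \cite{bergeot}.

Section~\ref{sec:model} defines the model and Sec.~\ref{sec:results} states the result. Section~\ref{sec:theory} gives the response of one oscillator and deduces the result from it. We conclude in Sec.~\ref{sec:conclusion}. The proof for one oscillator is in Appendix~\ref{app}.

\section{Model}\label{sec:model}

The network of Ref.~\cite{du} has $N$ phases, $p$ independent uniform patterns $\xi^\mu\in\{\pm1\}^N$, and Hamiltonian
\begin{equation}
H=-\frac1{2N}\sum_{\mu=1}^p\Big(\sum_i\xi_i^\mu\cos\theta_i\Big)^2-\frac{\epsilon}{4N}\Big(\sum_i\cos2\theta_i\Big)^2 .
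\end{equation}
The dynamics is $\dot\theta_i=-\partial H/\partial\theta_i+\eta_i$. The $\eta_i$ are independent stationary Ornstein-Uhlenbeck (OU) processes with covariance $(T/\tau)e^{-|t-t'|/\tau}$.

We keep $p$ fixed, let $N\to\infty$, and consider stationary mean-field states that overlap with one pattern. After shifting some phases by $\pi$, that pattern is $(1,\dots,1)$. Each oscillator then obeys
\begin{equation}\label{eq:mf}
\dot\theta=-m\sin\theta-\epsilon w\sin2\theta+\eta ,
\end{equation}
and the order parameters must satisfy
\begin{equation}\label{eq:sc}
m=\avg{\cos\theta},\qquad w=\avg{\cos2\theta}.
\end{equation}
The brackets denote the stationary law of $(\theta,\eta)$ under Eq.~(\ref{eq:mf}). This diffusion is controllable and satisfies H\"ormander's condition, so its stationary law is unique and has a smooth density \cite{ichihara}. By tightness and uniqueness, the law depends continuously on $(m,w)$. All oscillators share it, so the overlap with an independently drawn, unlearned pattern is zero.

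Fix a threshold $m_*\in(0,1)$. A \emph{retrieval state} is a solution of Eq.~(\ref{eq:sc}) with $m\ge m_*$ and $w\ge0$. Since $w\ge2m^2-1$, the second condition is automatic for the threshold $m_*=0.8$ used in the simulations of Ref.~\cite{du}. We define
\begin{equation}
T_c(\epsilon,\tau)=\sup\{T:\text{a retrieval state exists}\}.
\end{equation}

Under passive noise, the stationary weight is $\exp[(m\cos\theta+\frac12\epsilon w\cos2\theta)/T]$. Then $\avg{\cos\theta}$ vanishes at $m=0$, and its derivative in $m$ is $\mathrm{Var}(\cos\theta)/T\le1/T$. Hence $T_c\le1$ for every $\epsilon$. The effective Hamiltonian used in the replica calculation of Ref.~\cite{du} rescales the two couplings, the Hebbian one by $1+2\tau T$. The same argument then gives $T_c\le1/(1-2\tau)$ for $\tau<1/2$, again for every $\epsilon$.

\section{Results}\label{sec:results}

The result involves three functions. For a centered Gaussian variable $u$ of variance $s^2$, let
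\begin{equation}
M(s)=\mathbb E\big[\cos(\tfrac12\arcsin u);\,|u|<1\big],\qquad
W(s)=\mathbb E\big[\sqrt{1-u^2};\,|u|<1\big].
\end{equation}
As $s$ goes from $0$ to $\infty$, $M(s)$ decreases strictly from $1$ to $0$. The product $sW(s)=(2\pi)^{-1/2}\int_{-1}^1\sqrt{1-u^2}\,e^{-u^2/2s^2}du$ increases strictly from $0$ to $\sqrt{\pi/8}$.

For $z\ge0$, consider the diffusion on $(\mathbb R/2\pi\mathbb Z)\times\mathbb R$ given by
\begin{equation}\label{eq:limit}
\dot\psi=2\sin^2\psi+y\cos^2\psi-\frac z{\sqrt2}\cos\psi\,|\cos\psi|,\qquad dy=\sqrt2\,dB,
\end{equation}
where $B$ is a standard Brownian motion. We will show that it has a unique invariant measure $\mu_z$ whose $y$-marginal is Lebesgue measure. With $S_+^k=[-\frac\pi2,0]\times[-2k,-k]$ and $S_-^k=[\frac\pi2,\pi]\times[-2k,-k]$, set
\begin{equation}\label{eq:Q}
Q(z)=\lim_{k\to\infty}\frac{\mu_z(S_+^k)-\mu_z(S_-^k)}k .
\end{equation}
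We will also show that this limit exists, that $Q$ is continuous, that $Q(0)=0$, and that $Q(z)\to Q(\infty):=1$ as $z\to\infty$.

\begin{theorem}\label{thm:main}
Fix $m_*\in(0,1)$ and $\tau_0>0$, and let
\[
\Theta=\min\big\{\epsilon^2\tau,\ \max\{\epsilon\tau,\ \epsilon^{1/2}\tau^2\}\big\}.
\]
There are $c,C,\epsilon_0>0$ such that
\begin{equation}\label{eq:order}
c\,\Theta\le T_c(\epsilon,\tau)\le C\,\Theta\qquad\text{for all }\epsilon\ge\epsilon_0,\ \tau\ge\tau_0 .
\end{equation}
Moreover, the following hold as $\epsilon\to\infty$ with $\tau\ge\tau_0$.

(i) If $\tau/\epsilon^{1/2}\to0$, then
\[
\frac{T_c}{\epsilon\tau}\to\frac{m_*}{\sqrt2\,\operatorname{artanh}m_*}.
\]

(ii) If $\tau/\epsilon^{1/2}\to\infty$ and $\tau/\epsilon^{3/2}\to0$, then every limit point of $T_c/(\epsilon^{1/2}\tau^2)$ lies between
\[
\sup_{z:\,Q(z)>m_*}\big(Q(z)/z\big)^{5/2}\qquad\text{and}\qquad\sup_{z:\,Q(z)\ge m_*}\big(Q(z)/z\big)^{5/2}.
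\]
These two numbers coincide for all but countably many $m_*$.

(iii) If $\tau/\epsilon^{3/2}\to\infty$, then $T_c/(\epsilon^2\tau)\to s_*^2W(s_*)^2$, where $M(s_*)=m_*$.
\end{theorem}

For $m_*=0.8$ and any fixed $\tau>0$, part (i) gives $T_c/(\epsilon\tau)\to0.8/(\sqrt2\ln3)\approx0.515$. Thus the gain over passive noise never saturates, however short the persistence time. As $m_*\to0$, the constants in (i) and (iii) tend to $1/\sqrt2$ and $\pi/8$.

A stiff well filters active noise. In a harmonic well of stiffness $2\epsilon$, the phase fluctuates as it would at temperature $T/(1+2\epsilon\tau)$. At $T=T_c$, this temperature is of order one in regime (i), but it diverges in regimes (ii) and (iii). The improvement in those regimes therefore goes beyond filtering.

\section{Theory}\label{sec:theory}

\subsection{Response of one oscillator}

For $w>0$, we measure time in units of $1/(\epsilon w)$. Equation~(\ref{eq:mf}) becomes
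\begin{equation}\label{eq:one}
\dot\theta=u-F(\theta),\qquad F(\theta)=\sin2\theta+\delta\sin\theta,\qquad du=-\frac uL\,dt+\sqrt{2D}\,dB .
\end{equation}
The noise $u$ has variance $s^2=DL$, and
\begin{equation}
\delta=\frac m{\epsilon w},\qquad L=\epsilon w\tau,\qquad s^2=\frac{T}{\epsilon^2w^2\tau}.
\end{equation}
We also put $\ell=D^{1/5}$.

The relevant scales can be guessed as follows; the proofs do not use this paragraph. The wells at $0$ and $\pi$ disappear when $|u|$ exceeds about $1+\delta/\sqrt2$ and $1-\delta/\sqrt2$, respectively. If the noise is weak, a typical escape carries the phase only to the next well. The two escape rates are then in the ratio $e^{\sqrt2\delta/s^2}$, so the field scale is $\delta\sim s^2$. If the noise is stronger, the phase runs around the circle many times and chooses its well when it is retrapped. At distance $\kappa$ from the threshold, passing a bottleneck takes a time $\kappa^{-1/2}$, during which $u$ moves by $(D\kappa^{-1/2})^{1/2}$. This equals $\kappa$ at $\kappa=\ell^2$. The oscillator can therefore tell the two thresholds apart once $\delta\gg\ell^2=(s^2/L)^{2/5}$.

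\begin{theorem}\label{thm:one}
Consider Eq.~(\ref{eq:one}) along a sequence of parameters with
\begin{equation}\label{eq:S}
0\le\delta\to0,\qquad L\to\infty,\qquad s\to s_0\in[0,\infty),\qquad Ls^2\ge c_0>0 .
\end{equation}
Then $\avg{\cos2\theta}\to W(s_0)$, and the following hold.

(a) Suppose that $s/\ell$ is bounded and $\delta/s^2\to h<\infty$. Then $\liminf\avg{\cos\theta}\ge1-2e^{-\sqrt2h}$. If in addition $h=0$ or $s/\ell\to0$, then $\avg{\cos\theta}\to\tanh(h/\sqrt2)$.

(b) Suppose that $s/\ell\to\infty$ and $\delta/\ell^2\to z\in[0,\infty]$. Then $\avg{\cos\theta}\to Q(z)M(s_0)$.
\end{theorem}

\subsection{Self-consistency calculation}

We now prove Theorem~\ref{thm:main} from Theorem~\ref{thm:one}. We work along sequences with $\epsilon\to\infty$ and $\tau\ge\tau_0$, and pass to subsequences freely. In network variables,
\begin{equation}\label{eq:dict}
\frac\delta{s^2}=mw\frac{\epsilon\tau}T,\qquad
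\frac\delta{\ell^2}=m\Big(\frac{(\epsilon w)^{1/2}\tau^2}T\Big)^{2/5},\qquad
\Big(\frac s\ell\Big)^5=\frac{T^{3/2}}{\tau^{1/2}\epsilon^2w^2},\qquad
Ls^2=\frac T{\epsilon w}.
\end{equation}

\emph{Upper bound in Eq.~(\ref{eq:order}).} Let $\sigma^2=T/\tau$, $x=\eta/\sigma$, and $\phi(x)=x/(x^2+a^2)$ with $a>0$. Stationarity of $\avg{\phi(x)\sin\theta}$ gives
\[
\sigma\avg{x\phi\cos\theta}=\avg{\phi\cos\theta\,(m\sin\theta+\epsilon w\sin2\theta)}-\tau^{-1}\avg{(\phi''-x\phi')\sin\theta}.
\]
Since $\avg{1-x\phi}\le2a$, every retrieval state satisfies $m\le2a+C_a(1+\epsilon w+\tau_0^{-1})/\sigma$. Taking $a=m_*/4$ yields $\sigma\le C(1+\epsilon w)$.

Consider retrieval states with $T/(\epsilon\tau)$ bounded below. Then $\sigma\to\infty$, so $\epsilon w\to\infty$ and $s=\sigma/(\epsilon w)$ is bounded. Thus Eq.~(\ref{eq:S}) holds, and
\begin{equation}\label{eq:w}
w\to W(s_0)>0,\qquad \frac T{\epsilon^2\tau}=s^2w^2\to s_0^2W(s_0)^2<\frac\pi8 .
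\end{equation}
If $T/\Theta\to\infty$, it follows that $T/\max\{\epsilon\tau,\epsilon^{1/2}\tau^2\}\to\infty$. By Eq.~(\ref{eq:dict}), both $\delta/s^2$ and $\delta/\ell^2$ tend to zero. Whichever part of Theorem~\ref{thm:one} applies, it gives $m\to0$, which contradicts $m\ge m_*$.

\emph{Lower bound in Eq.~(\ref{eq:order}).} It suffices to show that every sequence has a subsequence on which $T_c/\Theta$ is bounded below. Let $\hat T$ be a small constant, and let $(m,w)$ range over the box $[m_*,1]\times[\frac12,1]$.

If $\tau/\epsilon^{1/2}$ is bounded, take $T=\hat T\epsilon\tau$, which is of order $\Theta$. Part (a) applies with $h\ge m_*/(2\hat T)$. If $\tau/\epsilon^{1/2}\to\infty$, take $T=\hat T\Theta$. Part (b) applies with $z\ge m_*\hat T^{-2/5}/2$. In both cases $s^2\le4\hat T$.

Theorem~\ref{thm:one} covers arbitrary sequences, so its conclusions are uniform on the box. For small $\hat T$ and large $\epsilon$, the continuous map $(m,w)\mapsto(\avg{\cos\theta},\avg{\cos2\theta})$ therefore sends the box into itself. Brouwer's theorem gives a retrieval state.

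\emph{Upper bounds in (i)--(iii).} Take retrieval states with $T/T_c\to1$, and let $T/\Theta\to\hat T\in(0,\infty)$. In regimes (i) and (ii), Eq.~(\ref{eq:w}) forces $s_0=0$ and $w\to1$. By Eq.~(\ref{eq:dict}) and Theorem~\ref{thm:one}, the limiting overlap $m\ge m_*$ satisfies
\begin{equation}\label{eq:retr}
\begin{aligned}
&\text{(i)}&&m=\tanh\big(m/(\sqrt2\,\hat T)\big),\\
&\text{(ii)}&&m=Q\big(m\hat T^{-2/5}\big),\\
&\text{(iii)}&&m=M(s_0),\quad \hat T=s_0^2W(s_0)^2 .
\end{aligned}
\end{equation}
The upper bounds follow. In (i) we use that $m/\operatorname{artanh}m$ decreases, in (ii) we put $z=m\hat T^{-2/5}$, and in (iii) we use the monotonicity of $M$ and $sW$.

\emph{Lower bounds in (i)--(iii).} Put $T=\hat T\Theta$. By the Poincar\'e-Miranda theorem, a box contains a solution of Eq.~(\ref{eq:sc}) under the following conditions. The difference $\avg{\cos\theta}-m$ is nonnegative on the lower $m$-face and nonpositive on the upper one, and the same holds for $\avg{\cos2\theta}-w$ on the $w$-faces. Faces at $m=1$ or $w=1$ need no check. Below, $a>0$ is a small constant.

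In (i), take $\hat T$ below the stated limit, so that $\tanh(m_*/(\sqrt2\,\hat T))>m_*$. Use the box $[m_*,1]\times[1-a,1]$.

In (ii), take $z$ with $Q(z)>m_*$ and $\hat T$ slightly below $(Q(z)/z)^{5/2}$. Then $m_0=z\hat T^{2/5}$ lies in $(m_*,Q(z))$. Use the box $[m_0,1]\times[1-a,1]$.

In (iii), take $0<s_1<s_*$ and $\hat T=s_1^2W(s_1)^2$. Use the box $[m_*,1]\times[W(s_1)-a,W(s_1)+a]$. Here $s=\hat T^{1/2}/w$ and $\avg{\cos\theta}\to M(s)>m_*$. Also $\avg{\cos2\theta}/w\to sW(s)/\hat T^{1/2}$, which decreases strictly in $w$ and equals $1$ at $w=W(s_1)$.

In each case Theorem~\ref{thm:one} gives the required signs for large $\epsilon$. Finally, the second supremum in (ii) is a monotone function of $m_*$, and the first is its right limit. They therefore differ at no more than countably many points. \qed

\section{Conclusion}\label{sec:conclusion}

At low loading, a coupling that is blind to the patterns cannot raise the equilibrium critical temperature above $1$. Under active noise it raises the critical noise strength without bound. For $\tau\ll\epsilon^{1/2}$, Eq.~(\ref{eq:retr}) is the retrieval equation of the Ising Hopfield network at temperature $\sqrt2T/(\epsilon\tau)$. For $\epsilon^{1/2}\ll\tau\ll\epsilon^{3/2}$, the hyperbolic tangent is replaced by the retrapping function $Q$. For $\tau\gg\epsilon^{3/2}$, almost every locked oscillator sits in the correct well, and the critical noise strength is set by the second harmonic alone.

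These results concern the existence of stationary mean-field states. We have not proved their dynamical stability or estimated the time needed to reach them, which should be long when $s$ is small. We also have no closed form for $Q$, and extensive pattern loading remains open.

\appendix

\section{Details of the single-oscillator calculation}\label{app}

We prove Theorem~\ref{thm:one} and the stated properties of $\mu_z$ and $Q$. Throughout, $(\theta,u)$ is the stationary solution of Eq.~(\ref{eq:one}), and limits are taken along a sequence satisfying Eq.~(\ref{eq:S}). The stationary law and its density are denoted by $\nu$, and the density of $u$ by $\gamma$. The process is symmetric under $(\theta,u)\mapsto(-\theta,-u)$. Given its present value, the past of $u$ is again an OU process.

\subsection{Trapping arcs}

Define the arcs $A_+=[-\frac\pi4,\frac\pi4]$ and $A_-=A_++\pi$, and the gaps $G_+=(\frac\pi4,\frac{3\pi}4)$ and $G_-=G_++\pi$. Let $a_\pm=1\pm\delta/\sqrt2$. Then $F=a_\pm$ at the right end of $A_\pm$, and $F=-a_\pm$ at its left end. Hence the phase cannot leave $A_\pm$ while $|u|\le a_\pm$. Put
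\[
f_\pm(u)=\nu(\theta\in A_\pm\mid u),\qquad q=f_+(0)-f_-(0).
\]

\begin{lemma}\label{lem:mono}
The function $f_\pm$ is even, and nonincreasing on $[0,a_\pm]$.
\end{lemma}

\begin{proof}
Evenness follows from the symmetry. The stationary Fokker-Planck equation is $D\,\partial_u[\gamma\,\partial_u(\nu/\gamma)]=\partial_\theta[(u-F)\nu]$. Integrating over $A_\pm$ gives
\[
D(\gamma f_\pm')'=(u-a_\pm)\,\nu|_{\text{right end}}-(u+a_\pm)\,\nu|_{\text{left end}}\le0\qquad(|u|\le a_\pm).
\]
Since $f_\pm'(0)=0$, the claim follows.
\end{proof}

The next lemma says that the phase rarely lingers near an unstable equilibrium.

\begin{lemma}\label{lem:gap}
For each $\Gamma\ge2$ there are $c,C>0$ with the following property. Let $0<\kappa\le1$, $\delta\le c\sqrt\kappa$, $L\sqrt\kappa\ge1$, and $r\ge2$. Consider the event that, throughout $[0,r/\sqrt\kappa]$,
\[
\theta\in G_\pm,\qquad \frac{a_\pm-u}\kappa\in[\Gamma^{-1},\Gamma],\qquad 1+u\in[\Gamma^{-1},\Gamma].
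\]
Given $\theta(0)$ and the noise outside the time interval $(0,1/\sqrt\kappa)$, its probability is at most $C(\kappa^{5/2}/D)^{1/2}e^{-cr}$.
\end{lemma}

\begin{proof}
In $G_\pm$, the variable $x=\tan(\theta-\pi/4)$ is positive and satisfies
\[
\dot x=-(a_\pm-u)+(1+u)x^2+O\big(\delta(x+x^2)\big).
\]
Let $c$ be small. If $x\le\sqrt\kappa/(2\Gamma)$, then $\dot x\le-\kappa/(2\Gamma)$. If $x\ge2\Gamma\sqrt\kappa$, then $\dot x\ge x^2/(2\Gamma)$. Either way, the phase leaves the gap within a time $1/\sqrt\kappa$. On the event, $x$ therefore stays between these two values until time $(r-1)/\sqrt\kappa$. The corresponding interval of phases has length at most $2\Gamma\sqrt\kappa$, and on it
\[
-F'(\theta)=\frac{4x}{1+x^2}-\delta\cos\theta\ge c\sqrt\kappa .
\]

Let $\varphi\ge0$ be a multiple of $\sin(\pi\sqrt\kappa\,t)$ on $[0,1/\sqrt\kappa]$, and zero elsewhere. Normalize it to have unit Cameron-Martin norm, that is, $(2D)^{-1}\int(\dot\varphi^2+\varphi^2/L^2)\,dt=1$. Then $\int\varphi\,dt\ge c\sqrt D\,\kappa^{-3/4}$. Under the conditioning we can write $u=\tilde u+Z\varphi$, where $Z$ is a standard normal variable independent of $\tilde u$.

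Fix $\tilde u$, and suppose that two values $Z<Z'$ both produce the event. The difference $d\ge0$ of the two phases satisfies $\dot d\ge c\sqrt\kappa\,d+(Z'-Z)\varphi$ until time $(r-1)/\sqrt\kappa$. Hence
\[
c\,(Z'-Z)\sqrt D\,\kappa^{-3/4}e^{c(r-2)}\le2\Gamma\sqrt\kappa .
\]
This bounds the diameter of the set of admissible $Z$, and so its probability.
\end{proof}

\subsection{Locked and running phases}

Fix $a<1$ and condition on a value of $u(\sqrt L)$ in $[-a,a]$. With probability tending to one, uniformly in this value, $|u|\le(1+a)/2$ on $[0,\sqrt L]$. Both arcs then trap, so a phase that ends in a gap has been there throughout. Lemma~\ref{lem:gap}, with $\kappa=1$ and $D\ge c_0/L^2$, bounds the probability of this by $CLe^{-c\sqrt L}$. Thus $f_++f_-\to1$ uniformly on $[-a,a]$. With Lemma~\ref{lem:mono}, this gives
\begin{equation}\label{eq:flat}
f_+(0)+f_-(0)\to1,\qquad \sup_{|u|\le a}|f_\pm(u)-f_\pm(0)|\to0 .
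\end{equation}

Since $L\to\infty$ and $D\to0$, every weak limit of $\nu$ is invariant for the flow $\dot\theta=u-\sin2\theta$, $\dot u=0$. For $|u|>1$, its conditional density is proportional to $1/|u-\sin2\theta|$, so $\cos\theta$ and $\cos2\theta$ have mean zero. For $|u|<1$, it is supported on the equilibria of the flow. By Eq.~(\ref{eq:flat}), only $\frac12\arcsin u$ and $\pi+\frac12\arcsin u$ carry mass, with weights $\lim f_\pm(0)$. Therefore
\begin{equation}\label{eq:adiab}
\avg{\cos2\theta}\to W(s_0),\qquad \avg{\cos\theta}=qM(s_0)+o(1).
\end{equation}
It remains to compute $q$.

Near the threshold $u=1$ we use a Pr\"ufer transformation. For a scale $l>0$, put $u=1+l^2y$ and $\tan(\theta-\pi/4)=l\tan\psi$, with $\psi$ and $\theta-\pi/4$ in the same quadrant. The arcs $A_+$ and $A_-$ become $[-\frac\pi2,0]$ and $[\frac\pi2,\pi]$. With $lt$ as the new time, Eq.~(\ref{eq:one}) reads
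\begin{equation}\label{eq:prufer}
\begin{aligned}
\dot\psi&=2\sin^2\psi+\big(y-\delta l^{-2}\sin\theta\big)\big(\cos^2\psi+l^2\sin^2\psi\big),\\
dy&=-\frac{1+l^2y}{Ll^3}\,dt+\sqrt{2D/l^5}\,dB .
\end{aligned}
\end{equation}

\subsection{Retrapping: proof of part (b)}

Take $l=\ell$. The noise coefficient in Eq.~(\ref{eq:prufer}) is then $\sqrt2$, and the drift coefficient is $\beta:=1/(L\ell^3)=\ell^2/s^2\to0$.

\emph{The limiting process.} Let $z<\infty$. From any point with $y=0$, Eq.~(\ref{eq:limit}) can be steered into any nonempty open set. To do so, raise $y$ to $z+2$, where $\dot\psi\ge2$, wait for the desired angle, and then move $y$ quickly to the desired value. By continuity in the driving path and compactness of the circle, the probability of hitting the set in bounded time is bounded below on $\{y=0\}$. Since $y$ is recurrent, the process visits every nonempty open set at arbitrarily late times.

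Near a point with $\cos\psi\ne0$, the coefficients are smooth and satisfy H\"ormander's condition. The process killed outside a neighborhood of this point thus has a continuous transition density \cite{ichihara}. This density is bounded below on some product of a time interval and two open sets $O,O'$. It follows that the chain with kernel $\mathcal R=\int_0^\infty e^{-t}P_t\,dt$, where $P_t$ is the semigroup, visits every subset of $O'$ of positive Lebesgue measure infinitely often. A recurrent chain has a subinvariant $\sigma$-finite measure that is unique up to a factor, and this measure is invariant \cite[Theorem 10.4.4]{meyn}.

\emph{Finite $z$.} Let $\tilde\nu$ be the image of $\nu/(\ell^2\gamma(1))$ in the coordinates $(\psi,y)$. Its $y$-marginal has density $\exp(-\beta y-\beta\ell^2y^2/2)$, which tends to $1$ locally uniformly. So $\tilde\nu$ has vague limit points $\mu$, and each has Lebesgue $y$-marginal.

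The coefficients of Eq.~(\ref{eq:prufer}) converge locally uniformly to those of Eq.~(\ref{eq:limit}), which are locally Lipschitz. By Gronwall's inequality, the resolvent $\tilde{\mathcal R}$ of Eq.~(\ref{eq:prufer}) satisfies $\tilde{\mathcal R}g\to\mathcal Rg$ locally uniformly, for every continuous $g\ge0$ of compact support. Hence
\[
\mu(\mathcal Rg)\le\liminf\tilde\nu(\tilde{\mathcal R}g)=\lim\tilde\nu(g)=\mu(g).
\]
Thus $\mu$ is subinvariant. This proves that $\mu_z$ exists and is unique, and that $\tilde\nu\to\mu_z$.

Next fix a large $k$, and condition on a present value $y\in[-2k,-k]$. During the preceding $\sqrt k$ units of rescaled time, $y$ moves by order $k^{1/4}$. It therefore stays in $[-3k,-k/2]$, except with a limiting probability that vanishes as $k\to\infty$. Both arcs trap in this range. Lemma~\ref{lem:gap}, with $\kappa=k\ell^2$, $r=k$, and $\Gamma=4$, bounds the probability of remaining in a gap by $Ck^{5/4}e^{-ck}$. So any joint limit points $\sigma_\pm$ of $\tilde\nu(S_\pm^k)/k$ satisfy $\sigma_++\sigma_-\ge1-\varepsilon_k$, where $\varepsilon_k\to0$.

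Along a subsequence, let $f_\pm(0)\to\bar f_\pm$. Lemma~\ref{lem:mono} gives $\sigma_\pm\le\bar f_\pm$. Compactness of $S_\pm^k$ gives $\sigma_\pm\le\mu_z(S_\pm^k)/k$. Each of these two pairs of upper bounds has sum at most $1$, so
\[
\big|\bar f_\pm-\mu_z(S_\pm^k)/k\big|\le\varepsilon_k .
\]
Thus the limit in Eq.~(\ref{eq:Q}) exists, and $q\to Q(z)$. By uniqueness, $\mu_0$ is invariant under $\psi\mapsto\psi+\pi$, so $Q(0)=0$.

\emph{Infinite $z$.} Now put $k=\delta/\ell^2\to\infty$, and condition on a present value with $|u-1|\le\delta/8$. During the preceding $k/\sqrt\delta$ units of time in Eq.~(\ref{eq:one}), $y$ moves by order $k^{1/4}+\beta\sqrt k=o(k)$. So $|u-1|\le\delta/4$ throughout, with probability tending to one.

The arc $A_+$ then traps. On $A_-\cup G_-$, with $\phi=\theta-5\pi/4\in[-\frac\pi2,\frac\pi2]$,
\[
\dot\theta\ge2\sin^2\phi+\delta\big(2^{-1/2}-\tfrac14-|\phi|\big)\ge c(\phi^2+\delta).
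\]
A phase in $A_-\cup G_-$ therefore reaches $A_+$ within a time $C/\sqrt\delta$. If the present phase is outside $A_+$, it must have spent the first $(k-C)/\sqrt\delta$ units of time in $G_+$. By Lemma~\ref{lem:gap} with $\kappa=\delta$, this has probability at most $Ck^{5/4}e^{-ck}$. So $f_+(u)\to1$ uniformly for $|u-1|\le\delta/8$, and Lemma~\ref{lem:mono} gives $q\to1$.

With Eq.~(\ref{eq:adiab}), this proves (b). To see that $Q$ is continuous on $[0,\infty]$, let finite $z_j$ tend to $z$. Choose $s=1$, $\delta=z_j\ell^2$, and $L\ge j$ so large that $\delta\le1/j$ and $|q-Q(z_j)|\le1/j$. Along this sequence $q\to Q(z)$, so $Q(z_j)\to Q(z)$.

\subsection{Rare escapes: proof of part (a)}

Now $s\to0$ and $c_0s^{-2}\le L\le Cs^{-3}$. The parameter
\[
\Lambda=L^{-2/3}s^{-2}=(\ell/s)^{10/3}
\]
is bounded below and is $o(s^{-2})$. We need the ratio of two exponentially small escape probabilities. We will obtain it by shifting the noise, without computing either probability.

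Fix a small $\lambda>0$, and put $\Delta=\lambda L$, $b=1-\lambda/20$, and $\rho=\lambda^{1/5}$. We take the limit along the sequence first and let $\lambda\to0$ afterwards. Constants in $O(\cdot)$ do not depend on $\lambda$. A quantity is \emph{negligible} if its size is at most $\exp[-(1+c)/(2s^2)]$ for some $c>0$, which may depend on $\lambda$. An event is negligible if its probability is.

\emph{Step 1: negligible events.} Let $I=[-2\Delta,5\Delta]$. The following events are negligible.
\begin{enumerate}
\item[(N1)] $|u|\ge b$ at two times in $I$ that are at least $\Delta/4$ apart.
\item[(N2)] The oscillation of $u$ on $I$ exceeds $4\sqrt\lambda$, or $\max_I|u|>1+\lambda$.
\item[(N3)] For a given time $t$, we have $|u|\le b$ on $[t-\Delta/4,t]$, and $\theta(t)$ is in a gap.
\end{enumerate}

We use the Borell-TIS inequality \cite{adler} in the following form. If $X$ is a fixed continuous centered Gaussian process on a compact set, with variance at most $V$, then $\Prob(\sup|X|\ge x/s)\le\exp[-(x^2+o(1))/(2Vs^2)]$. Note that the law of $u(L\,\cdot)/s$ is fixed. For (N1), apply the inequality to $u(t)\pm u(t')$ and use $2b^2>1+e^{-\lambda/4}$. For (N2), apply it to $u$ and to its increments, whose variance is at most $14\lambda s^2$.

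For (N3), choose $b'\in(b,1)$ and $K>1$. Suppose first that $|u|$ exceeds $b'$ somewhere in $[t-KL,t-\Delta/4]$. By Lemma~\ref{lem:gap} with $\kappa=1$, this case has probability at most
\[
\exp[-(b'^2+o(1))/(2s^2)]\cdot CLe^{-c\Delta},
\]
where $c$ does not depend on $b'$ or $K$. Since $\Delta\ge\lambda c_0/s^2$, this is negligible for $b'$ close to $1$. Otherwise the phase stays in a gap throughout $[t-KL,t]$. This has probability at most $CLe^{-c(b')KL}$, which is negligible for large $K$.

\emph{Step 2: balance of escapes.} Let $J=[0,3\Delta]$, and let $E$ be the event that $u$ attains its maximum over $J$ in $[\Delta,2\Delta)$. Adding a constant to $u$ does not affect $E$. Define
\[
\Omega=E\cap\big\{\max\nolimits_Ju\ge b\big\}\cap\big\{|u-1|\le5\sqrt\lambda\text{ on }J\big\}\cap\big\{u<b\text{ on }[0,\Delta/4]\big\}.
\]
By (N1) and (N2), the last two conditions remove only a negligible event.

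Let $U=[\frac\pi4-\rho,\frac\pi4+\rho]$. On $\Omega$, the phase moves to the right with speed at least $\sqrt\lambda$ outside $U+\pi\mathbb Z$. Lift the phase to $\mathbb R$, and let $\mathcal N$ count the points of $\frac\pi4+\rho+\pi\mathbb Z$ to the right of $\theta(0)$ that it reaches during $J$. If $\Omega$ holds and $\theta(0)$ and $\theta(3\Delta)$ lie in arcs, then these arcs differ exactly when $\mathcal N$ is odd. We claim that
\begin{equation}\label{eq:balance}
\Prob(\Omega,\theta(0)\in A_+,\mathcal N\text{ odd})=\Prob(\Omega,\theta(0)\in A_-,\mathcal N\text{ odd})+\text{negligible}.
\end{equation}

For $j=1,2$, let $t_j=(j+1)\Delta$ if the maximum of $|u|$ on $[(j-3)\Delta,(j+3)\Delta]$ is attained before time $j\Delta$. Otherwise let $t_j=(j-1)\Delta$. By stationarity, $\theta(t_1)$ and $\theta(t_2)$ have the same law. Discard the events (N1), (N2), and (N3) for $t=0,\Delta,2\Delta,3\Delta$. Then $|u|<b$ on $[t_j-\Delta/4,t_j]$, so both phases lie in arcs. Hence the two possible changes of arc from $t_1$ to $t_2$ are equally likely, up to a negligible error.

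A change requires $|u|\ge b$ at some time between $t_1$ and $t_2$. The maximum of $|u|$ on $I$ is then attained within $\Delta/4$ of that time, and so inside both windows. If it were attained before $\Delta$, we would have $(t_1,t_2)=(2\Delta,3\Delta)$. If it were attained at or after $2\Delta$, we would have $(t_1,t_2)=(0,\Delta)$. Both are too far from the maximum. So it is attained in $[\Delta,2\Delta)$, and $(t_1,t_2)=(0,3\Delta)$. If $u$ is positive there, then $\Omega$ holds. Conversely, $\Omega$ implies $(t_1,t_2)=(0,3\Delta)$ off the discarded events. By symmetry, negative and positive peaks contribute equally. This proves Eq.~(\ref{eq:balance}).

We also note that, for any event $\Omega'\subset\Omega$ determined by $u|_J$, the Markov property and Eq.~(\ref{eq:flat}) give
\begin{equation}\label{eq:indep}
\Prob(\Omega',\theta(0)\in A_\pm)=\mathbb E[f_\pm(u(0));\Omega']=\big(f_\pm(0)+o(1)\big)\Prob(\Omega').
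\end{equation}

\emph{Step 3: replacing the field by a constant force.} For constants $v=O(s^2)$, let $\vartheta_v$ solve
\[
\dot\vartheta_v=u+v-\sin2\vartheta_v,\qquad\vartheta_v(0)=0 .
\]
Let $n(v)$ be its count, defined like $\mathcal N$. It is nondecreasing in $v$. Put $\omega=2\rho(\delta+s^2)$. On $\Omega$, far enough along the sequence, every solution of $\dot\theta=u-F(\theta)$ that starts in $A_\pm$ satisfies
\begin{gather}
n(-\delta-\omega)\le\mathcal N\le n(\delta+\omega),\label{eq:c1}\\
n(\mp\delta/\sqrt2-\omega)\ge1\ \Longrightarrow\ \mathcal N\ge1\ \Longrightarrow\ n(\mp\delta/\sqrt2+\omega)\ge1.\label{eq:c2}
\end{gather}

To see this, subtract $\pi$ from $\theta$ if it starts in $A_-$. Then $\theta$ solves the equation for $\vartheta_v$ with the time-dependent force $v=\mp\delta\sin\theta$. This force is bounded by $\delta$, and it is within $\rho\delta$ of $\mp\delta/\sqrt2$ while $\theta\in U$.

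On $[0,\Delta/4]$ we have $1-5\sqrt\lambda\le u<b$. After a time depending only on $\lambda$, all the phases considered therefore lie in a fixed compact subinterval of $[\frac\pi4-\rho,\frac\pi4)$. There the flow contracts at a rate between some $c_\lambda>0$ and $2$. By time $\Delta/4$, initial differences have shrunk to $C_\lambda e^{-c_\lambda\Delta/4}=o(s^2)$. Meanwhile, the margin $\omega$ has produced a difference of at least $\rho s^2/2$ with the desired sign. So the phases are correctly ordered at time $\Delta/4$.

The comparison principle preserves this order on the rest of $J$ for the forces in Eq.~(\ref{eq:c1}). For those in Eq.~(\ref{eq:c2}), it preserves the order until $\theta$ reaches the right end of $U$. This proves both statements.

\emph{Step 4: shifting the noise.} For $k\ge1$, let $R_k(v)=\Prob(E,n(v)\ge k)$. By the Cameron-Martin formula, the law of $u+v$ on $J$ has density
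\[
\exp\Big\{\frac v{2s^2}\Big(u(0)+u(3\Delta)+\frac1L\int_Ju\,dt\Big)-\frac{v^2}{2s^2}\Big(1+\frac{3\lambda}2\Big)\Big\}
\]
with respect to the law of $u$. Since $n(0)\ge1$ forces $\max_Ju\ge1$, the event $(E\cap\{n(0)\ge1\})\setminus\Omega$ is negligible. Every fixed moment of the density is bounded, so by H\"older's inequality this event remains negligible after weighting. On $\Omega$ we have $u=1+O(\sqrt\lambda)$. Thus
\begin{equation}\label{eq:shift}
R_k(v)=\exp\big[(1+O(\sqrt\lambda))\,v/s^2+o(1)\big]\,R_k(0)+\text{negligible}.
\end{equation}

\emph{Step 5: the number of wells passed in one escape.} Let $t_*$ be the first time in $J$ at which $u\ge1$, and let $\Pi=\Prob(t_*\in[\Delta,3\Delta/2])$. By (N1),
\[
\Pi\ge\Prob\big(u(5\Delta/4)\ge1\big)-\text{negligible}=\exp[-(1+o(1))/(2s^2)].
\]
For $t\in[\Delta/4,2\Delta]$, consider the event that $u<1$ on $[t-\Delta/4,t)$ and $u$ reaches $1$ in $[t,t+\Delta/2]$. Its probability does not depend on $t$, and by (N1) it differs negligibly from $\{t_*\in[t,t+\Delta/2]\}$. Hence $\Prob(t_*\in[3\Delta/4,2\Delta])\le4\Pi$. Up to a negligible event, $E\cap\{n(0)\ge1\}$ implies $t_*\in[3\Delta/4,2\Delta]$.

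Off (N2), we have $\vartheta_0(t_*)\in A_+$. From time $t_*$ on, describe $\vartheta_0$ by Eq.~(\ref{eq:prufer}) with $l=L^{-1/3}$ and $\delta=0$. Then $\psi(0)\in[-\frac\pi2,0]$, $y(0)=0$, and
\[
dy=-u\,dt+\sqrt{2/\Lambda}\,dB .
\]

Consider the following control for the equation with $l=0$. Hold $y=2$ for a time $3\pi/8$, which rotates $[-\frac\pi2,0]$ onto $[\frac\pi4,\frac{3\pi}4]$. Then hold $y=-1$ for a fixed time long enough to bring this interval into $(\frac\pi2,\pi)$. No trajectory reaches $\pi$ on the way. These properties persist for small $l$ and for all paths in a thin tube around a smoothed version of the control that starts at $0$. By the Cameron-Martin formula, the tube has probability at least $e^{-C\Lambda}$.

At the end of the tube, $y\le-1/2$. Since $e^{\Lambda y/2}$ is a supermartingale while $u\ge1/2$, the path stays below $y=0$ until $u=1/2$ with probability at least $1-e^{-\Lambda/4}$. Off (N2), $u$ does not fall to $1/2$ within $J$. The maximum of $u$ is then attained within a time $O(L^{1/3})$ after $t_*$, and $n(0)=1$. Writing $R=R_1(0)$, we conclude that
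\begin{equation}\label{eq:lower}
e^{-C_1\Lambda}\,\Pi\le\Prob(E,n(0)=1)\le R\le5\Pi ,
\end{equation}
where $C_1$ does not depend on $\lambda$. Here we used $\Lambda=o(s^{-2})$, which makes every negligible quantity $o(e^{-C_1\Lambda}\Pi)$.

For $K\ge1$, let $\mathcal T_K$ be the event that $|\sqrt{2/\Lambda}\,B_t|\le(K+t)/8$ for all $t\ge0$. Given the past at $t_*$, it fails with probability at most $2e^{-K\Lambda/64}$. Hence
\begin{equation}\label{eq:tame}
\Prob(E,n(0)\ge1,\mathcal T_K^c)\le8e^{-K\Lambda/64}\,\Pi+\text{negligible}.
\end{equation}
On $\Omega\cap\mathcal T_K$ we have $|y|\le2K$ up to rescaled time $K$, and $y<0$ afterwards. While $y<0$, $\psi$ cannot cross a multiple of $\pi$ upwards. So on this event $n(0)\le k_0$, for an integer $k_0=O(K^2)$, and $n(0)\ge2$ implies $\psi(K)\ge\pi$.

We next show that
\begin{equation}\label{eq:double}
R_2(0)=o(R)\qquad\text{if }\Lambda\to\infty .
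\end{equation}
Take $K=64(C_1+1)$, so that the right side of Eq.~(\ref{eq:tame}) is $o(R)$. Fix $g>0$, put $v=-gs^2$, and work on $\Omega\cap\mathcal T_K\cap\{n(0)\ge2\}$. Until time $t_*$, both $\vartheta_0$ and $\vartheta_v$ lie in $A_+$. Their difference $d\ge0$ therefore satisfies
\[
\dot d=gs^2-2\cos(\vartheta_0+\vartheta_v)\sin d\le gs^2-2\sin^2d .
\]
Hence $d(t_*)=O(s\sqrt g)$. Since $d\psi/d\theta\le1/l$, the two Pr\"ufer angles differ by $O(\sqrt{g/\Lambda})$ at time $t_*$. Their equations differ by at most $g/\Lambda$. By Gronwall's inequality on $[0,K]$, the Pr\"ufer angle of $\vartheta_v$ exceeds $\pi/2$ at rescaled time $K$, so $n(v)\ge1$. Equation~(\ref{eq:shift}) now gives
\[
R_2(0)\le R_1(-gs^2)+o(R)\le\big(e^{-g/2}+o(1)\big)R .
\]
Since $g$ is arbitrary, Eq.~(\ref{eq:double}) follows.

\emph{Step 6: solving the balance equation.} Suppose first that $s/\ell\to0$, so that $\Lambda\to\infty$. By Eqs.~(\ref{eq:c1}), (\ref{eq:shift}), and (\ref{eq:double}), replacing ``$\mathcal N$ odd'' by ``$\mathcal N\ge1$'' in Eq.~(\ref{eq:balance}) costs $o(R)$. Dividing by $R$ and using Eqs.~(\ref{eq:indep}), (\ref{eq:c2}), and (\ref{eq:shift}), we get
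\[
f_+(0)\,e^{-h/\sqrt2}=f_-(0)\,e^{h/\sqrt2}+O(\rho)+o(1).
\]
Letting $\lambda\to0$ gives $q\to\tanh(h/\sqrt2)$.

For the general lower bound, suppose that $\Omega$ holds, $\theta(0)\in A_-=[\frac{3\pi}4,\frac{5\pi}4]$, and $\mathcal N\ge2$. The solution started at $2\pi$ stays ahead of $\theta$, so its count is at least $1$. Equation~(\ref{eq:c2}), applied to that solution, gives $n(-\delta/\sqrt2+\omega)\ge1$. A phase starting in $A_-$ therefore has $\mathcal N=1$ whenever $n(\delta/\sqrt2-\omega)\ge1$ and $n(-\delta/\sqrt2+\omega)=0$. Equation~(\ref{eq:balance}) then yields
\[
f_-(0)\big(e^{h/\sqrt2}-e^{-h/\sqrt2}\big)\le f_+(0)\,e^{-h/\sqrt2}+O(\rho)+o(1).
\]
Thus $\limsup f_-(0)\le e^{-\sqrt2h}$, and $\liminf q\ge1-2e^{-\sqrt2h}$.

Finally, let $h=0$. By the first case, we may assume that $\Lambda$ is bounded. Put $v=\delta+\omega=(2\rho+o(1))s^2$. Equations~(\ref{eq:shift})--(\ref{eq:tame}) give
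\begin{align*}
\Prob\big(E,n(v)\ne n(-v)\big)&\le\sum_{k=1}^{k_0}\big[R_k(v)-R_k(-v)\big]+R_{k_0+1}(v)\\
&\le C\big(K^2\rho+e^{-K\Lambda/64}+o(1)\big)\,\Pi .
\end{align*}
By Eqs.~(\ref{eq:indep}) and (\ref{eq:c1}), the two sides of Eq.~(\ref{eq:balance}) equal $f_\pm(0)\,\Prob(E,n(0)\text{ odd})$, up to an error of this size. With Eq.~(\ref{eq:lower}), this gives
\[
|q|\le Ce^{C_1\Lambda}\big(K^2\rho+e^{-K\Lambda/64}\big)+o(1).
\]
Letting $\lambda\to0$ and then $K\to\infty$ shows that $q\to0$.

Since $s_0=0$ and $M(0)=1$, Eq.~(\ref{eq:adiab}) turns these three statements about $q$ into part (a). This completes the proof of Theorem~\ref{thm:one}. \qed

\end{document}
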